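\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\pint}{p_{\mathrm{int}}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ell}{Ell}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{How high is high enough? Sharp rates for the emergence of latent geometry in the random function model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sansford, Whiteley and Rubin-Delanchy showed that the normalised dot products of $n$ samples from a random function model concentrate uniformly at rate $\sqrt{\log n/\pint}$, where $\pint$ is the ambient intrinsic dimension. Under the same assumptions, we determine the exact worst-case rate for every latent configuration with polynomial covering numbers. The factor $\log n$ is replaced by a squared width of the configuration, which behaves like the logarithm of an effective correlation rank, and the noise is governed by the number of features $p$ rather than by $\pint$. Centred data obey a faster rate, which we also determine. For a fixed compact manifold without noise, $\pint\to\infty$ suffices at all sample sizes if and only if the manifold lies in a Hilbert--Schmidt ellipsoid. For Mat\'ern kernels on a $d$-dimensional grid, $\pint\gg\log n$ is needed in the worst case exactly when the smoothness is at most $d/2$.
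\end{abstract}

\section{Introduction}

\paragraph{Dot products and latent geometry.}
Manifold learning and topological data analysis usually see data $\Y_1,\dots,\Y_n\in\R^p$ only through their dot products. In the random function model of \cite{SWR}, which builds on \cite{WGR}, the expected dot products describe a latent manifold. The point-cloud resembles that manifold when
\[
\Delta_n:=\max_{i,j\in[n]}\frac{\big|\Y_i\cdot\Y_j-\E[\Y_i\cdot\Y_j]\big|}{\E[\|\Y_i\|^2]^{1/2}\,\E[\|\Y_j\|^2]^{1/2}}
\]
is small. The main result for this model, \cite[Theorem 2]{SWR}, is that $\Delta_n\in O_{\mathbb P}(\sqrt{\log n/\pint})$ when $\pint\in\Omega(\log n)$.

\paragraph{What a union bound cannot see.}
This rate comes from a union bound over pairs, so it treats $n$ points on a smooth curve like $n$ unrelated points. For Gaussian random functions, chaining would remove the loss. The model, however, assumes sub-Gaussianity only at each latent point separately. A feature may therefore carry a tall, narrow spike at a random location, which a large sample will find. We show that the tallest spike compatible with the latent geometry determines the rate.

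\paragraph{Contributions.}
\begin{itemize}
\item In section \ref{sec:hw} we give a Hanson--Wright inequality for increments which are small only in mean square.
\item In section \ref{sec:model} we strengthen \cite[Theorem 2]{SWR} with no extra assumption (theorem \ref{thm:upper}). We also prove a lower bound for \emph{every} latent configuration (theorem \ref{thm:lower}). The two match when covering numbers are polynomial, and give a necessary and sufficient condition for $\Delta_n\to0$.
\item In section \ref{sec:free} we characterise the manifolds for which the required $\pint$ does not depend on $n$, and work out the Mat\'ern case.
\item In section \ref{sec:tda} we transfer the upper bounds to persistence diagrams.
\end{itemize}
The model, and the route from dot products to persistence diagrams, are those of \cite{SWR}. The appendices discuss other earlier work and contain the proofs.

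\paragraph{Notation and conventions.}
We write $[n]=\{1,\dots,n\}$, $\|X\|_q=\E[|X|^q]^{1/q}$ and $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}\|X\|_q$. Euclidean and spectral norms are $\|\cdot\|$, the Frobenius (Hilbert--Schmidt) norm is $\|\cdot\|_\F$, and $\preceq$ is the semidefinite order. An operator $B$ defines the ellipsoid $\Ell(B)=\{By:\|y\|\le1\}$. Nets are subsets of the set they cover. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are absolute unless stated otherwise. Finally,
\[
\Psi(t):=\sqrt t+t .
\]

\section{A Hanson--Wright inequality for increments}\label{sec:hw}

Two sub-Gaussian vectors may be very close in mean square while the sub-Gaussian norm of their difference is only logarithmically small. The Gaussian part of a bilinear deviation nevertheless gains a power of the mean-square distance.

\begin{theorem}\label{thm:hw}
Let $\X,\X',\X''$ be random vectors in $\R^p$ such that the triples $(X_j,X_j',X_j'')$ are independent across $j$. Suppose all entries have mean $0$, variance $1$ and $\psi_2$-norm at most $K$, where $K\ge1$. Let $A,A',A''\in\R^{p\times p}$ have Frobenius norm at most $1$ and spectral norm at most $m^{-1/2}$. Put $D=A\X-A'\X'$ and $\delta=\E[\|D\|^2]^{1/2}$. Then for $q\ge2$,
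\[
\big\|D\cdot A''\X''-\E[D\cdot A''\X'']\big\|_q\lesssim K^2\Big(\sqrt{\frac{\delta q}{m}}+\frac qm\Big),
\qquad
\big\|\,\|D\|\,\big\|_q^2\lesssim K^2\Big(\delta+\frac qm\Big).
\]
\end{theorem}

\section{The exact worst-case rate in the random function model}\label{sec:model}

\paragraph{Model definition.}
Let $z_1,\dots,z_n$ be points of a metric space $\Z$. Following \cite{SWR}, let
\[
\Y_i=\Y^\nf(z_i)+\sigma\Eb_i,\qquad \Y^\nf(z)=\Sigma^{1/2}(z)\X(z)+\mu(z).
\]
Here $\Sigma(z)\ne0$ is positive semidefinite, $\mu(z)\in\R^p$, $\sigma\ge0$ and $\X(z)=(X_1(z),\dots,X_p(z))$. For some $K\ge1$ we assume, as they do:
\begin{itemize}
\item[\textbf{A1}] The random functions $X_1,\dots,X_p$ are independent. Each $X_j(z)$ has mean $0$, variance $1$ and $\psi_2$-norm at most $K$.
\item[\textbf{A2}] The $\Eb_i$ are i.i.d.\ and independent of $\X$. Their entries are independent, with mean $0$, variance $1$ and $\psi_2$-norm at most $K$.
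\end{itemize}
The ambient intrinsic dimensions are $\pint^{(i)}=\tr\Sigma(z_i)/\|\Sigma(z_i)\|\in[1,p]$. We measure the noise by
\[
s^2:=\max_{i}\frac{p\sigma^2}{\E[\|\Y_i\|^2]}\le1,\qquad \eta:=\frac{s^2\log 2n}{p}.
\]
Let $\phi$ be a feature map into a Hilbert space, so that $\phi(z)\cdot\phi(z')=\E[\Y^\nf(z)\cdot\Y^\nf(z')]$. The correlation rank $r\le\infty$ is the dimension of the span of $\mathcal M=\phi(\Z)$. Put $u(z)=\phi(z)/\|\phi(z)\|$ and $u_i=u(z_i)$. We call $U=\{u_1,\dots,u_n\}$ the \emph{configuration}.

\paragraph{Three measures of latent geometry.}
The \emph{covering exponent} $\beta$ is the least $\beta\ge1$ such that $U$ has a $\delta$-net of size at most $(2/\delta)^\beta$ for every $\delta\in(0,1]$. If $\Z$ is a compact manifold and $u$ is a fixed H\"older map, then $\beta$ is bounded uniformly in $n$ and in the choice of points.

Write $|x|_U=\max_{u\in U}|u\cdot x|$, and let $m\ge1$. Call a random vector $x$ in the span of $U$ \emph{$m$-admissible} if
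\[
\E[xx^\top]\preceq mI\qquad\text{and}\qquad \|u\cdot x\|_{\psi_2}\le1\ \text{ for all }u\in U .
\]
Up to constants, these are the constraints on one feature $z\mapsto u(z)\cdot x$ out of $m$. The squared \emph{sub-Gaussian width} is
\[
\kappa(m):=\sup\big\{\E[|x|_U]^2:\ x\text{ is $m$-admissible}\big\}.
\]

To compute $\kappa$ we use the \emph{logarithmic rank}
\[
\rho(m):=\min_{k\ge1}\big\{1+\log k+m\,\tau_k(U)^2\big\},
\]
where $k$ is an integer and, with $F$ ranging over linear subspaces,
\[
\tau_k(U):=\inf\{\|B\|_\F:\ U\subset F+\Ell(B),\ \dim F\le k\}.
\]
In particular $1\le\rho(m)\le1+\log\min\{n,r\}$.

\begin{prop}\label{prop:width}
For every configuration and every $m\ge1$,
\[
\max\{1,\rho(m)/8\}\le\kappa(m)\lesssim\min\big\{\log 2n,\ r,\ \beta(\rho(m)+\log m)\big\}.
\]
\end{prop}

\paragraph{Upper and lower bounds.}
\begin{theorem}\label{thm:upper}
Assume \textbf{A1}--\textbf{A2} and let $1\le m\le\min_i\pint^{(i)}$. Then
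\begin{equation}\label{eq:upper}
\E[\Delta_n]\lesssim K^2\left[\Psi\Big(\frac{\min\{\log 2n,\ r,\ \beta^4\kappa(m)\}}{m}\Big)+\Psi(\eta)\right].
\end{equation}
If $\mu(z_i)=0$ for all $i$, then also
\begin{equation}\label{eq:centred}
\E[\Delta_n]\lesssim K^2\left[\beta^2\Big(\frac1{\sqrt m}+\frac{\kappa(m)}m\Big)+\Psi(\eta)\right].
\end{equation}
\end{theorem}

Since $\eta\le(\log 2n)/m$, keeping only the first entry of the minimum in \eqref{eq:upper} recovers \cite[Theorem 2]{SWR}.

\begin{theorem}\label{thm:lower}
Let $u_1,\dots,u_n$ be any unit vectors, let $1\le m\le p$ be integers and let $s^2\in[0,1/2]$. There are two models on $\Z=\{z_1,\dots,z_n\}$ with this configuration and noise level, which satisfy \textbf{A1}--\textbf{A2} with $K=2$ and have $m/2\le\pint^{(i)}\le m$. In the first,
\[
\E[\Delta_n]\gtrsim\Psi\big(\kappa(m)/m\big)+\Psi(\eta).
\]
In the second, $\mu=0$ and
\[
\E[\Delta_n]\gtrsim m^{-1/2}+\kappa(m)/m+\Psi(\eta).
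\]
\end{theorem}

As $\kappa$ is nondecreasing, both bounds in theorem \ref{thm:upper} are attained for each configuration, up to a factor depending only on $\beta$ and $K$. The threshold for consistency follows.

\begin{cor}\label{cor:iff}
Take a sequence of $(U,m,p,s)$ as in theorem \ref{thm:lower}, with $\beta$ bounded and $m\to\infty$, and fix $K\ge2$. Then $\Delta_n\to0$ in probability for every corresponding sequence of models with $\min_i\pint^{(i)}\ge m/2$ if and only if
\[
\rho(m)/m\to0\qquad\text{and}\qquad s^2\log (2n)/p\to0 .
\]
\end{cor}

For example, when $\beta$ is bounded it suffices that $\pint\gg\log 2r$ and $p\gg s^2\log 2n$. If $r$ is bounded, \eqref{eq:upper} gives the rate $\pint^{-1/2}+\Psi(\eta)$.

\section{When the sample size does not matter}\label{sec:free}

We now fix the manifold and drop all conditions on covering numbers. Let $\Z$ be compact and let $u$ be a continuous map from $\Z$ to the unit sphere of $\ell_2$. Consider all models on $\Z$ with normalised feature map $u$, $\sigma=0$ and $K=2$. Let $\mathcal R(m)$ be the supremum of $\E[\Delta_n]$ over these models and over all $p$, $n$ and $z_1,\dots,z_n$ with $\min_i\pint^{(i)}\ge m$.

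\begin{theorem}\label{thm:dich}
If $u(\Z)\subset\Ell(B)$ for some Hilbert--Schmidt operator $B$, then $\mathcal R(m)\to0$ as $m\to\infty$. This remains true if sub-Gaussianity in \textbf{A1} is weakened to a uniform bound on fourth moments. If there is no such $B$, then $\mathcal R(m)=\infty$ for every $m$.
\end{theorem}

\paragraph{An example: $\Z$ is a torus.}
Let $z_1,\dots,z_n$ be the regular grid with $n=N^d$ points in $\R^d/\mathbb Z^d$. Consider a Mat\'ern-type kernel of smoothness $\nu>0$:
\[
u(z)\cdot u(z')=\sum_{\omega\in\mathbb Z^d}\lambda_\omega\cos\big(2\pi\omega\cdot(z-z')\big),\qquad
\lambda_\omega=\lambda_{-\omega}\asymp(1+\|\omega\|)^{-2\nu-d}.
\]
In this example constants may depend on the kernel.

\begin{prop}\label{prop:matern}
Here $\beta\lesssim1$. If $\nu\le d/2$ then $\kappa(m)\asymp\log 2n$. If $\nu>d/2$ then $\kappa(m)\asymp\log(2\min\{n,m\})$.
\end{prop}

The worst-case order of $\E[\Delta_n]$ on the grid is therefore $\Psi(\eta)$ plus the following, where $m\asymp\pint$.
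\begin{center}
\begin{tabular}{lcc}
\toprule
 & general mean & zero mean\\
\midrule
$\nu\le d/2$ & $\Psi\big((\log 2n)/m\big)$ & $m^{-1/2}+(\log 2n)/m$\\
$\nu>d/2$ & $\sqrt{\log(2\min\{n,m\})/m}$ & $m^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
The rate of \cite{SWR} is the top-left entry.

\section{Consistency of persistence diagrams}\label{sec:tda}

Suppose $\mathcal M$ is compact. Put $\mathcal M_n=\{\phi(z_i):i\in[n]\}$ and $c_n=\max_i\E[\|\Y_i\|^2]/p$. Let $\widehat{\mathrm{dgm}}$ be the Rips diagram of the dissimilarities $\hat d_{ij}=(\|\Y_i-\Y_j\|^2/p-2\sigma^2)_+^{1/2}$, where $\sigma$ is taken as known.

We argue as in \cite[Section 4]{SWR}. Expanding squares gives $|\hat d_{ij}^{\,2}-\|\phi(z_i)-\phi(z_j)\|^2/p|\le4c_n\Delta_n$. So the entry time of each simplex differs by at most $2\sqrt{c_n\Delta_n}$ from its entry time for $p^{-1/2}\mathcal M_n$. The bottleneck distance $d_{\mathrm b}$ is at most the largest such difference \cite{CEH}. Between Rips diagrams of compact sets it is at most twice the Hausdorff distance $d_{\mathrm H}$ \cite{CSO}. Hence
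\[
\E\big[d_{\mathrm b}\big(\widehat{\mathrm{dgm}},\mathrm{dgm}(p^{-1/2}\mathcal M)\big)\big]\le2d_{\mathrm H}(p^{-1/2}\mathcal M_n,p^{-1/2}\mathcal M)+2\sqrt{c_n\E[\Delta_n]} .
\]
Suppose $c_n$ and $K$ are bounded, the Hausdorff term vanishes and $p\gg s^2\log 2n$. For kernels of bounded rank, and in the torus example with $\nu>d/2$, the diagram is then consistent however slowly $\pint\to\infty$.

\section{Limitations and outlook}

Our upper and lower bounds differ by a power of $\beta$, and we do not know whether \eqref{eq:upper} holds with $\kappa$ in place of $\beta^4\kappa$. The lower bounds are worst-case statements about raw dot products. A particular model, or a different estimator, may do better. The models of theorem \ref{thm:lower} are defined on the sampled points, whereas those of theorem \ref{thm:dich} are defined on all of $\Z$. Under fourth moments we prove only convergence, and the sharp rate there is left open.

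\begin{thebibliography}{99}
\bibitem{SWR} H. Sansford, N. Whiteley and P. Rubin-Delanchy. How high is `high'? Rethinking the roles of dimensionality in topological data analysis and manifold learning. arXiv:2505.16879.
\bibitem{WGR} N. Whiteley, A. Gray and P. Rubin-Delanchy. Statistical exploration of the manifold hypothesis. arXiv:2208.11665.
\bibitem{GMRW} A. Gray, A. Modell, P. Rubin-Delanchy and N. Whiteley. Hierarchical clustering with dot products recovers hidden tree structure. NeurIPS, 2023.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{PWL} S. Park, X. Wang and J. Lim. Sparse Hanson--Wright inequality for a bilinear form of sub-Gaussian variables. arXiv:2209.05685.
\bibitem{KM} B. Klartag and S. Mendelson. Empirical processes and random projections. \emph{J. Funct. Anal.} 225, 2005.
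\bibitem{KMR} F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67, 2014.
\bibitem{Dir} S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. \emph{Found. Comput. Math.} 16, 2016.
\bibitem{AKTW} R. Adler, S. Krishnan, J. Taylor and S. Weinberger. Convergence of the reach for a sequence of Gaussian-embedded manifolds. arXiv:1503.01733.
\bibitem{AS} O. Al-Ghattas and D. Sanz-Alonso. Covariance operator estimation via adaptive thresholding. arXiv:2405.18562.
\bibitem{Kent} J. Kent. Continuity properties for random fields. \emph{Ann. Probab.} 17, 1989.
\bibitem{LB} M. Luki\'c and J. Beder. Stochastic processes with sample paths in reproducing kernel Hilbert spaces. \emph{Trans. Amer. Math. Soc.} 353, 2001.
\bibitem{St} I. Steinwart. When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898.
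\bibitem{Pie} A. Pietsch. Absolut $p$-summierende Abbildungen in normierten R\"aumen. \emph{Studia Math.} 28, 1967.
\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 1960.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{CEH} D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Stability of persistence diagrams. \emph{Discrete Comput. Geom.} 37, 2007.
\bibitem{CSO} F. Chazal, V. de Silva and S. Oudot. Persistence stability for geometric complexes. \emph{Geom. Dedicata} 173, 2014.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Related work}

\paragraph{Random function models.}
The closest work is \cite{SWR}. Earlier results under polynomial moment conditions \cite{WGR,GMRW} require $p$ to grow as a power of $n$.

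\paragraph{The Hanson--Wright inequality.}
Bilinear forms in dependent pairs are treated in \cite{PWL} and \cite[Theorem 1]{SWR}. Our proof of theorem \ref{thm:hw} uses the diagonal and off-diagonal split of \cite{RV}. What it adds is the dependence on $\delta$.

\paragraph{Bounds free of the number of points.}
Such bounds are well known for random projections and chaos processes \cite{KM,KMR,Dir}, Gaussian embeddings of manifolds \cite{AKTW} and covariance functions \cite{AS}. They rest on joint sub-Gaussianity, which controls increments. Theorem \ref{thm:lower} and proposition \ref{prop:matern} show that they can fail under \textbf{A1}.

\paragraph{Hilbert--Schmidt conditions.}
These are classical in the study of sample paths, going back to Sazonov and Minlos; see \cite{LB}, and \cite{Kent} for continuity of fields given only their covariance. Steinwart \cite{St} finds the threshold $\nu>d/2$ for a different question, whether Gaussian paths lie in a reproducing kernel Hilbert space. The eigenvalue estimates in the proof of proposition \ref{prop:matern} are truncated forms of his criteria. The minimax step in lemma \ref{lem:spike} is modelled on Pietsch's domination theorem \cite{Pie}, and its trace computation on Kiefer and Wolfowitz \cite{KW}.

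\section{Proofs and supporting results for section \ref{sec:hw}}

We use the following standard facts, with $q\ge2$.
\begin{itemize}
\item[(F1)] If the $X_j$ are independent and centred with $\|X_j\|_{\psi_2}\le K$, then $\|a\cdot\X\|_q\lesssim K\sqrt q\,\|a\|$ \cite[Proposition 2.6.1]{Ver}. Applying Minkowski's inequality to the squared coordinates gives $\|\,\|A\X\|\,\|_q\lesssim K\sqrt q\,\|A\|_\F$.
\item[(F2)] If $q\ge\log N$, then $\|\max_{a\le N}|Z_a|\|_q\le e\max_a\|Z_a\|_q$.
\item[(F3)] If the $Z_j$ are independent and $\sum_j\E|Z_j|^t\le\frac{t!}2vb^{t-2}$ for all integers $t\ge2$, then $\|\sum_j(Z_j-\E Z_j)\|_q\lesssim\sqrt{vq}+bq$. This is Bernstein's inequality \cite[Theorem 2.10]{BLM}, integrated.
\item[(F4)] Let $(P_j,Q_j)$ be independent pairs of centred vectors, $(\tilde Q_j)$ an independent copy of $(Q_j)$, and $f$ a bilinear map into a normed space. In any $L_t$ with $t\ge1$, the norm of $\sum_{j\ne l}f(P_j,Q_l)$ is at most $4$ times that of $f(\sum_jP_j,\sum_l\tilde Q_l)$.
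\end{itemize}
To see (F4), write the first sum as $4$ times the average over subsets $I$ of $f(\sum_{I}P_j,\sum_{I^c}Q_l)$. Each such term has the law of $f(\sum_IP_j,\sum_{I^c}\tilde Q_l)$, which is a conditional expectation of the decoupled form.

\begin{proof}[Proof of theorem \ref{thm:hw}]
Let $a_j,a_j',a_j''$ be the columns of the three matrices. Put
\[
D_j=a_jX_j-a_j'X_j',\qquad \delta_j^2=\E\|D_j\|^2,\qquad w_j=\|a_j\|+\|a_j'\|.
\]
Then $\sum_j\delta_j^2=\delta^2\le4$, $\sum_jw_j^2\le4$ and $w_j\le2m^{-1/2}$.

Consider the diagonal terms $Z_j=D_j\cdot a_j''X_j''$. For integers $t\ge2$, Cauchy--Schwarz and then H\"older's inequality give
\[
\E|Z_j|^t\le m^{-t/2}\delta_j\,\E\big[\|D_j\|^{2t-2}|X_j''|^{2t}\big]^{1/2}\le m^{-t/2}\delta_jw_j^{t-1}(4K^2t)^t .
\]
Since $\sum_j\delta_jw_j\le2\delta$ and $t^t\le e^tt!$, we get $\sum_j\E|Z_j|^t\le\frac{t!}2\,\delta m\,(8eK^2/m)^t$. So (F3) applies with $b=8eK^2/m$ and $v=\delta mb^2$.

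Put $M=\|\,\|D\|\,\|_q<\infty$. By (F4), and (F1) conditionally on $D$, the off-diagonal sum has $L_q$-norm at most $CK\sqrt{q/m}\,M$. Therefore
\begin{equation}\label{eq:self}
\big\|D\cdot A''\X''-\E[D\cdot A''\X'']\big\|_q\lesssim K^2\big(\sqrt{\delta q/m}+q/m\big)+K\sqrt{q/m}\,M .
\end{equation}
Now $\|D\|^2=D\cdot A\X-D\cdot A'\X'$, and \eqref{eq:self} applies to both terms. Hence
\[
M^2\le\big\|\,\|D\|^2\big\|_q\lesssim K^2(\delta+q/m)+K\sqrt{q/m}\,M .
\]
Solving for $M$ gives the second claim. Substituting it in \eqref{eq:self} gives the first.
\end{proof}

\section{Proofs and supporting results for section \ref{sec:model}}

We abbreviate $\rho=\rho(m)$ and $\kappa=\kappa(m)$. We work in the span of $U$, since projecting onto it increases neither $\dim F$ nor $\|B\|_\F$. We shall use that
\begin{equation}\label{eq:sum}
\Ell(B_1)+\Ell(B_2)\subset\Ell(B),\qquad B=\sqrt2\,[B_1\ B_2],\quad \|B\|_\F^2=2\|B_1\|_\F^2+2\|B_2\|_\F^2 .
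\end{equation}

\subsection{Geometry}

\begin{lem}\label{lem:cover}
(i) There is $S\subset U$ with $|S|\le5^r$ such that $|x|_U\le2|x|_S$ for all $x$.

(ii) Let $k$ attain the minimum defining $\rho$. Let $S$ be a $(km)^{-1}$-net of $U$, with nearest-point map $\pi$. There is $B$ with $\|B\|_\F^2\le10\rho/m$ such that $u-\pi(u)\in\Ell(B)$ for all $u\in U$.
\end{lem}

\begin{proof}
(i) The unit sphere of the norm $|\cdot|_U$ has a $\frac12$-net in that norm of size at most $5^r$. For each net point $x'$, put in $S$ one $u\in U$ with $|u\cdot x'|=1$.

(ii) Choose $F$ and $B_0$ with $U\subset F+\Ell(B_0)$, $\dim F\le k$ and $\|B_0\|_\F^2\le\tau_k^2+1/m$. Let $P$ be the orthogonal projection onto $F$. Then
\[
u-\pi(u)\in\Ell\big(P/(km)\big)+\Ell\big(2(I-P)B_0\big).
\]
By \eqref{eq:sum} we may take $\|B\|_\F^2\le(10+8m\tau_k^2)/m\le10\rho/m$.
\end{proof}

The next lemma shows that a set far from every $k$-dimensional subspace supports a tall spike.

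\begin{lem}\label{lem:spike}
Let $U$ be a compact subset of a finite-dimensional Euclidean space, and let $h>0$ satisfy $h^2\le\min\{\log k,\ m\tau_k(U)^2/4\}$. Then there is a finitely supported $m$-admissible $x$ with $|x|_U=h$ surely.
\end{lem}

\begin{proof}
Write $\tau=\tau_k(U)>0$. Take $Q_1$ in the convex hull of $\{uu^\top:u\in U\}$, and $Q_2\succeq0$ of trace $1$. Put
\[
M_1=\tfrac k2Q_1,\qquad M_2=\tfrac{\tau^2}4Q_2,\qquad M=M_1+M_2 .
\]
We claim that $y^\top My\le1$ for some $y$ with $|y|_U=1$.

Suppose not. Then $M$ is positive definite and $M\succeq uu^\top$ for every $u\in U$, so $U\subset\Ell(M^{1/2})$. The matrix $T=M^{-1/2}M_1M^{-1/2}$ satisfies $0\preceq T\preceq I$ and
\[
\tr T\le\tfrac k2\max_{u\in U}u^\top M^{-1}u\le k/2 .
\]
So at most $k$ eigenvalues of $T$ exceed $1/2$. Let $\Pi$ project onto the remaining eigenspaces. Then $\Pi\preceq2(I-T)=2M^{-1/2}M_2M^{-1/2}$, and therefore
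\[
\|M^{1/2}\Pi\|_\F^2=\tr(M\Pi)\le2\tr M_2=\tau^2/2 .
\]
But $U\subset\operatorname{range}(M^{1/2}(I-\Pi))+\Ell(M^{1/2}\Pi)$, and this range has dimension at most $k$. That contradicts the definition of $\tau$, and proves the claim.

Apply the minimax theorem to the payoff $\tr(MW)$, with $(Q_1,Q_2)$ as above and $W$ in the compact convex hull of $\{yy^\top:|y|_U=1\}$. It gives a single $W$ with $\tr(MW)\le1$ for all $(Q_1,Q_2)$. Write $W=\E[yy^\top]$, where $y$ is finitely supported and $|y|_U=1$. Then
\[
\E[(u\cdot y)^2]\le2/k\quad(u\in U),\qquad \E[yy^\top]\preceq4\tau^{-2}I .
\]
Put $x=hy$, so that $\E[xx^\top]\preceq mI$. For $q\ge2$, since $|u\cdot y|\le1$,
\[
\E|u\cdot x|^q\le2h^q/k\le2h^qe^{-h^2}\le2\big(q/(2e)\big)^{q/2}\le q^{q/2}.
\]
For $1\le q<2$ we have $\|u\cdot x\|_q\le\|u\cdot x\|_2\le\sqrt{2/e}$. Hence $\|u\cdot x\|_{\psi_2}\le1$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:width}]
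The constant vector $x=u_1$ is admissible, so $\kappa\ge1$. If $\rho\ge8$, take $k=\lfloor e^{\rho/2-1}\rfloor$. Then $1+\log k\le\rho/2$, which forces $m\tau_k^2\ge\rho/2$. Also $\log k\ge\rho/2-1-\log2\ge\rho/4$. So lemma \ref{lem:spike} applies with $h^2=\rho/8$. In all cases,
\begin{equation}\label{eq:sure}
\text{some $m$-admissible $x$ has }|x|_U^2\ge\rho/8\text{ surely.}
\end{equation}

Conversely, let $x$ be admissible. By (F2), $\E|x|_S\lesssim\sqrt{\log2|S|}$ for any $S\subset U$. Taking $S=U$, or $S$ from lemma \ref{lem:cover}(i), gives the bounds $\log2n$ and $r$. In lemma \ref{lem:cover}(ii) we can take $\log|S|\le\beta\log(2km)\le\beta(\rho+\log m)$. Then
\[
\E|x|_U\le\E|x|_S+\E\|B^\top x\|\lesssim\sqrt{\beta(\rho+\log m)}+\sqrt m\,\|B\|_\F ,
\]
which gives the third bound.
\end{proof}

\subsection{The upper bound}

Put $V_i=\Y^\nf(z_i)/\|\phi(z_i)\|=b_i+A_i\X(z_i)$. Since $\|\phi(z_i)\|^2=\tr\Sigma(z_i)+\|\mu(z_i)\|^2$, we have $\|b_i\|\le1$, $\|A_i\|_\F\le1$ and $\|A_i\|\le m^{-1/2}$. Let $a_{ij}$ be the $j$th column of $A_i$. For real numbers $\alpha_i$, independence gives
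\[
\Big\|\sum_i\alpha_iu_i\Big\|^2=\E\Big\|\sum_i\alpha_iV_i\Big\|^2=\Big\|\sum_i\alpha_ib_i\Big\|^2+\sum_j\E\Big\|\sum_i\alpha_ia_{ij}X_j(z_i)\Big\|^2 .
\]
So every linear relation among the $u_i$ also holds among the $b_i$ and, almost surely, among the $a_{ij}X_j(z_i)$. There are therefore a deterministic linear map $J$ and independent centred random linear maps $G_j$ with
\[
Ju_i=b_i,\qquad G_ju_i=a_{ij}X_j(z_i).
\]
With $G=\sum_jG_j$, we have $V_i=(J+G)u_i$ and
\begin{equation}\label{eq:iso}
\|Jw\|^2+\E\|Gw\|^2=\|w\|^2\qquad\text{for all }w\in\operatorname{span}U .
\end{equation}

\begin{lem}\label{lem:mean}
$\E\max_{u,v\in U}|Gu\cdot Jv|\lesssim K\sqrt{\beta\kappa/m}$.
\end{lem}

\begin{proof}
Let $v^*$ be a random maximiser of $|G^\top Jv|_U$ over $v\in U$, and put $x=\sqrt m\,G^\top Jv^*$. The maximum in the statement equals $|x|_U/\sqrt m$. For fixed $w$ we have $(w\cdot x)^2\le m\|Gw\|^2$, so $\E[xx^\top]\preceq mI$ by \eqref{eq:iso}.

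Fix $u\in U$. Then $|u\cdot x|\le\max_v|Z_v|$, where $Z_v=\sqrt m\,Gu\cdot Jv$. By (F1), $\|Z_v\|_{\psi_2}\lesssim K$ and $\|Z_v-Z_{v'}\|_{\psi_2}\lesssim K\|v-v'\|$. Dudley's inequality in its tail form \cite[Theorem 8.1.6]{Ver} gives
\[
\|u\cdot x\|_{\psi_2}\lesssim K\Big(1+\int_0^1\sqrt{\beta\log(2/\delta)}\,d\delta\Big)\lesssim K\sqrt\beta .
\]
Hence $x/(CK\sqrt\beta)$ is $m$-admissible.
\end{proof}

\begin{lem}\label{lem:quad}
Let $H=G^\top G-\E[G^\top G]$. Then $\E\max_{u,v\in U}|u^\top Hv|\lesssim K^2\beta^2(m^{-1/2}+\rho/m)$.
\end{lem}

\begin{proof}
Put $\Lambda=\beta(\rho+\log m)$ and $\Lambda'=\beta\log2m$. For $t\ge0$ let $\delta_t=2^{-2^t}$, and let $S_t$ be a $\delta_t$-net of $U$ with $\log2|S_t|\lesssim\beta2^t$. Take $k$ as in lemma \ref{lem:cover}(ii). Let $t_*$ be the first $t$ with $\delta_t\le1/(km)$, so that $\beta2^{t_*}\lesssim\Lambda$. Apply that lemma to $S=S_{t_*}$, and put $\epsilon=\|B\|_\F$, so $\epsilon^2\le10\rho/m$. Then
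\begin{equation}\label{eq:split}
\max_{u,v\in U}|u^\top Hv|\le\max_{u,v\in S}|u^\top Hv|+2\max_{v\in S}\|B^\top Hv\|+\|B^\top HB\| .
\end{equation}
Put $R_j=G_jB$ and $R=GB$. By independence and \eqref{eq:iso}, $\sum_j\E\|R_j\|_\F^2=\E\|R\|_\F^2\le\epsilon^2$. The last term of \eqref{eq:split} thus has mean at most $2\epsilon^2$.

\emph{Step 1: the net.} For $u\in S_t$ let $u'$ be a nearest point of $S_{t-1}$. Then
\[
u^\top Hv-u'^\top Hv'=(u-u')^\top Hv+(v-v')^\top Hu' .
\]
By \eqref{eq:iso}, theorem \ref{thm:hw} applies to both terms with $\delta\le\delta_{t-1}$. On $S_0$ it applies with $A'=0$ and $\delta\le\delta_{-1}:=1$. Using (F2) with $q\asymp\beta2^t$ at level $t$,
\[
\E\max_{u,v\in S}|u^\top Hv|\lesssim K^2\sum_{t=0}^{t_*}\Big(\sqrt{\frac{\delta_{t-1}\beta2^t}m}+\frac{\beta2^t}m\Big)\lesssim K^2\Big(\sqrt{\frac\beta m}+\frac\Lambda m\Big).
\]

\emph{Step 2: moving the cross term to a coarse net.} Let $S'$ be a $(1/m)$-net of $U$ with $\log(2m|S'|)\lesssim\Lambda'$. For $v\in S$ let $\bar v$ be a nearest point of $S'$. The second claim of theorem \ref{thm:hw} and (F2) give $\E\max_{v\in S}\|G(v-\bar v)\|^2\lesssim K^2\Lambda/m$. By Cauchy--Schwarz,
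\[
\E\max_{v\in S}\|B^\top H(v-\bar v)\|\le2\,\E\Big[\|R\|_\F\max_{v\in S}\|G(v-\bar v)\|\Big]\lesssim K\epsilon\sqrt{\Lambda/m}.
\]

\emph{Step 3: the cross term on the coarse net.} Identify $S'$ with a set of indices $i$. We have
\[
B^\top Hu_i=\sum_{j\ne l}R_j^\top G_lu_i+\sum_j(y_{ij}-\E y_{ij}),\qquad y_{ij}=R_j^\top a_{ij}X_j(z_i).
\]
For the first sum, use (F4) with the norm $\max_{i\in S'}\|\cdot\|$. Then use (F1) and (F2) conditionally on $R$, noting that $\|R^\top A_i\|_\F\le\|R\|_\F/\sqrt m$. The expected maximum is at most $CK\epsilon\sqrt{\Lambda'/m}$.

For the second sum, put $q=2+4\log(m|S'|)$ and $L=eK\sqrt{q+2}\lesssim K\sqrt{\Lambda'}$. Split $y_{ij}=y_{ij}^{\le}+y_{ij}^{>}$ according to whether $|X_j(z_i)|\le L$. We have
\[
\E\big[X_j(z_i)^2;\,|X_j(z_i)|>L\big]\le L^{-q}\,\E|X_j(z_i)|^{q+2}\le K^2(q+2)e^{-q}\le\frac{2K^2}{(m|S'|)^2}.
\]
Since $\sum_j\|a_{ij}\|^2\le1$, Cauchy--Schwarz gives $\sum_{i\in S'}\sum_j\E\|y_{ij}^{>}\|\lesssim K\epsilon/m$. For the truncated terms,
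\[
\sum_j\|y_{ij}^{\le}\|^2\le\frac{L^2}m\sum_j\|R_j\|_\F^2\qquad\text{for every }i .
\]
Symmetrise over $j$, and apply (F1) and (F2) to the random signs. This yields
\[
\E\max_{i\in S'}\Big\|\sum_j(y_{ij}^\le-\E y_{ij}^\le)\Big\|\lesssim\sqrt{\Lambda'}\,L\epsilon/\sqrt m\lesssim K\epsilon\Lambda'/\sqrt m .
\]

Collecting the bounds and using $\epsilon^2\lesssim\Lambda/m$, the mean of \eqref{eq:split} is at most
\[
CK^2\big(\sqrt{\beta/m}+(\Lambda+\Lambda'^2)/m\big).
\]
The lemma follows since $\log^2(2m)\lesssim\sqrt m$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
Let $\Delta^\nf=\max_{i,j}|V_i\cdot V_j-u_i\cdot u_j|$, and let $\Delta^\nf_S$ be the same maximum over a subset $S\subset U$. Theorem \ref{thm:hw} with $A'=0$, and (F1) for the linear terms, give $\|V_i\cdot V_j-u_i\cdot u_j\|_q\lesssim K^2\Psi(q/m)$. By (F2),
\[
\E\Delta_S^\nf\lesssim K^2\Psi\big((\log2|S|)/m\big).
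\]
Taking $S=U$ gives $\E\Delta^\nf\lesssim K^2\Psi((\log2n)/m)$. The deviation $V_i\cdot V_j-u_i\cdot u_j$ is a bilinear form in $(u_i,u_j)$. So for $S$ from lemma \ref{lem:cover}(i) we have $\Delta^\nf\le4\Delta_S^\nf$, whence $\E\Delta^\nf\lesssim K^2\Psi(r/m)$.

Next,
\[
V_i\cdot V_j-u_i\cdot u_j=u_i^\top Hu_j+Gu_i\cdot Ju_j+Gu_j\cdot Ju_i .
\]
Lemmas \ref{lem:mean} and \ref{lem:quad}, with $\rho\le8\kappa$ and $\kappa\ge1$, give
\[
\E\Delta^\nf\lesssim K^2\beta^2(m^{-1/2}+\kappa/m)+K\sqrt{\beta\kappa/m}\lesssim K^2\Psi(\beta^4\kappa/m).
\]
If $\mu=0$ then $J=0$, and the term $K\sqrt{\beta\kappa/m}$ is absent.

It remains to add the noise. For some $0\le s_i\le s$,
\[
\Y_i/\E[\|\Y_i\|^2]^{1/2}=(1-s_i^2)^{1/2}V_i+s_i\Eb_i/\sqrt p .
\]
Therefore
\[
\Delta_n\le\Delta^\nf+\frac{2s}{\sqrt p}\max_{i,j}|V_i\cdot\Eb_j|+\frac{s^2}p\max_{i,j}\big|\Eb_i\cdot\Eb_j-\E[\Eb_i\cdot\Eb_j]\big| .
\]
Use (F1) and (F2) conditionally on $\X$, together with $\|V_i\|^2\le1+\Delta^\nf$. The middle term has mean at most
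\[
CK\sqrt\eta\;\E\sqrt{1+\Delta^\nf}\lesssim K^2\Psi(\eta)+\E\Delta^\nf .
\]
For the last term use (F2) and theorem \ref{thm:hw} with $A=A''=I/\sqrt p$ and $A'=0$. Its mean is at most $CK^2s^2\Psi((\log2n)/p)\le CK^2\Psi(\eta)$.
\end{proof}

\subsection{The lower bound}

\begin{lem}\label{lem:model}
Let $u$ map $\Z$ to the unit sphere of $\ell_2$, and let $z_1,\dots,z_n\in\Z$. Let $1\le m\le p$ be integers, $s^2\le1/2$ and $\theta\in\{0,1/2\}$. Let $x$ be a finite-dimensional random vector with $\E[xx^\top]\preceq mI$ and $\|u(z)\cdot x\|_{\psi_2}\le1$ for all $z\in\Z$.

Then there is a model on $\Z$ with normalised feature map $u$, noise level $s$, $K=2$ and $m/2\le\pint^{(i)}\le m$, having $\mu=0$ if $\theta=0$, such that
\[
\E[\Delta_n\mid x]\ge c\,b(x)\qquad\text{and}\qquad\mathbb P\big(\Delta_n\ge c\,b(x)\mid x\big)\ge c ,
\]
where $b(x)=(1+\theta|x|_U)/\sqrt m+|x|_U^2/m+\Psi(\eta)$.
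\end{lem}

\begin{proof}
\emph{Construction.} Put
\[
\Gamma=I-\theta^2u_1u_1^\top-\E[xx^\top]/(16m),
\]
so that $I/2\preceq\Gamma\preceq I$. Let $g_1,\dots,g_m$ be centred Gaussian processes with covariance $u(z)^\top\Gamma u(z')$. Let $\varepsilon$ be a uniform sign and let the $\Eb_i$ be standard Gaussian. Take all of these and $x$ to be independent. With $a^2=1-s^2$ and $e_1$ the first coordinate vector, define
\begin{gather*}
f(z)=\tfrac14\varepsilon\,u(z)\cdot x+g_1(z),\qquad T(z)=m^{-1/2}\big(f(z),g_2(z),\dots,g_m(z),0,\dots,0\big),\\
\Y^\nf(z)=a\big[\theta\,(u(z)\cdot u_1)\,e_1+T(z)\big],\qquad\sigma=s/\sqrt p .
\end{gather*}
By the choice of $\Gamma$, the kernel is $a^2u(z)\cdot u(z')$ and $\E\|\Y_i\|^2=1$.

Let $\Sigma(z)$ be the diagonal covariance matrix of $aT(z)$. For $j\le m$ let $X_j(z)$ be the standardised $j$th coordinate of $T(z)$. For $j>m$ let the $X_j$ be further independent standard Gaussians. The variance $\gamma(z)$ of $g_j(z)$ lies in $[1/2,1]$. Since $\E[(u(z)\cdot x)^2]\le2$, the variance of $f(z)$ exceeds $\gamma(z)$ by at most $1/8$. Hence $m/2\le\pint^{(i)}\le m$, and \textbf{A1}--\textbf{A2} hold with $K=2$.

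\emph{Separating the terms.} Condition on $x$, write $\E_x$ for the conditional mean, and put $T_i=T(z_i)$. The conditional law is invariant under $T\mapsto-T$ and, separately, under $(\Eb_i)_i\mapsto(-\Eb_i)_i$. Split the matrix $(\Y_i\cdot\Y_j-\E[\Y_i\cdot\Y_j])_{ij}$ into its four parity components under these two reflections. Each component is a signed average of four matrices with the law of the original. So the expected largest absolute entry of each component is at most $\E_x\Delta_n$.

\emph{Odd in $T$, even in $\Eb$.} The $(1,i)$ entry is
\[
O_i=a^2\theta m^{-1/2}\big[f(z_i)+(u_i\cdot u_1)f(z_1)\big].
\]
Thus $a^2\theta m^{-1/2}|f(z_i)|\le|O_i|+|O_1|/2$. Jensen's inequality over $g_1$ gives $\E_x\max_i|f(z_i)|\ge|x|_U/4$. Hence $\E_x\Delta_n\gtrsim\theta|x|_U/\sqrt m$.

\emph{Odd in both.} The diagonal entries are $2as\|T_i\|N_i/\sqrt p$, where the $N_i$ are i.i.d.\ standard Gaussians independent of $T$. Jensen's inequality over $\varepsilon$ gives $\E_x\|T_i\|\ge\E[(\chi^2_m/2m)^{1/2}]\ge c$. Jensen's inequality over $T$ then gives
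\[
\E_x\Delta_n\gtrsim s\,\E\max_i|N_i|/\sqrt p\gtrsim\sqrt\eta .
\]

\emph{Even in both.} After averaging over $\varepsilon$, the $i$th diagonal entry is $\alpha_i+Z_i+Z_i'$, where
\begin{gather*}
\alpha_i=\frac{a^2}{16m}\big((u_i\cdot x)^2-\E[(u_i\cdot x)^2]\big),\\
Z_i=\frac{a^2}m\sum_{j\le m}\big(g_j(z_i)^2-\gamma(z_i)\big),\qquad
Z_i'=\frac{s^2}p\big(\|\Eb_i\|^2-p\big).
\end{gather*}
Given $x$, the vector $\alpha$ is constant, while $Z$ and $Z'$ are independent and centred. By Jensen's inequality and the triangle inequality,
\[
\E_x\Delta_n\ge\max\big\{\|\alpha\|_\infty,\ \tfrac12\E\|Z\|_\infty,\ \tfrac12\E\|Z'\|_\infty\big\}.
\]
Here $\|\alpha\|_\infty\ge a^2(|x|_U^2-2)/(16m)$, and $\E|Z_1|\gtrsim\E|\chi_m^2-m|/m\gtrsim m^{-1/2}$. Averaging over all but one coordinate of each $\Eb_i$ gives
\[
\E\|Z'\|_\infty\ge s^2\,\E\max_i|N_i^2-1|/p\gtrsim\eta .
\]
Together these bounds prove $\E_x\Delta_n\gtrsim b(x)$.

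\emph{The probability bound.} For at least one value of $\varepsilon$ we have $\E[\Delta_n\mid x,\varepsilon]\ge\E_x\Delta_n$. Given $(x,\varepsilon)$, the variable $\Delta_n$ is the norm of a vector-valued Gaussian polynomial of degree at most two. The $L_1$- and $L_2$-norms of such a variable agree up to an absolute constant \cite[Section 3.2]{LT}. The Paley--Zygmund inequality completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
Choose an admissible $x$ with $\E[|x|_U]^2\ge\kappa/2$, so that also $\E[|x|_U^2]\ge\kappa/2$. Apply lemma \ref{lem:model} with $\theta=1/2$ and with $\theta=0$, and average over $x$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:iff}]
If both conditions hold, then $\kappa(m)/m\to0$ by proposition \ref{prop:width}. Theorem \ref{thm:upper}, used with $m/2$, gives $\E\Delta_n\to0$. Conversely, lemma \ref{lem:model} with the vector in \eqref{eq:sure} gives models in which $\Delta_n\ge c(\rho/m+\eta)$ with probability at least $c$.
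\end{proof}

\section{Proofs for section \ref{sec:free}}

Let $P_N$ be the projection onto the first $N$ coordinates of $\ell_2$.

\begin{proof}[Proof of theorem \ref{thm:dich}]
\emph{The Hilbert--Schmidt case.} Write $u(z)=By(z)$ with $\|y(z)\|\le1$, and fix $\epsilon>0$. Partition $\Z$ into finitely many cells, on each of which $P_Ny(z)$ varies by at most $t$. For $z,z'$ in the same cell,
\[
u(z)-u(z')\in\Ell(tBP_N)+\Ell\big(2B(I-P_N)\big).
\]
Take $N$ large and $t$ small. By \eqref{eq:sum}, this set lies in some $\Ell(B')$ with $\|B'\|_\F\le\epsilon$. The number of cells, $N_\epsilon$, does not depend on the model or on the sample points.

Given sample points, project $B'$ onto the span of $U$, and let $S$ contain one sample point from each occupied cell. Each $V_i$ is within $R:=\|(J+G)B'\|_\F$ of its representative, and $\E R^2\le\epsilon^2$ by \eqref{eq:iso}. Each $u_i$ is within $\epsilon$ of its representative. Therefore
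\[
\Delta_n\le\Delta_S^\nf+2R(1+\Delta_S^\nf)^{1/2}+R^2+2\epsilon,\qquad\text{so}\qquad\E\Delta_n\le2\E\Delta_S^\nf+4\epsilon+2\epsilon^2 .
\]

Suppose only that $\E[X_j(z)^4]\le M_4$. The two linear terms of $V_i\cdot V_j$ each have variance at most $1/m$. The diagonal and off-diagonal quadratic terms have variances at most $M_4\|A_i^\top A_j\|_\F^2$ and $2\|A_i^\top A_j\|_\F^2$, and $\|A_i^\top A_j\|_\F^2\le1/m$. Hence $\E\Delta_S^\nf\lesssim N_\epsilon\sqrt{M_4/m}$. Let $m\to\infty$ and then $\epsilon\to0$.

\emph{The other case.} We first show that $\sup_N\tau_k(P_Nu(\Z))=\infty$ for every $k$. Suppose this fails for some $k$. If a set in the unit ball lies in $F+\Ell(B)$, and $P$ projects onto $F$, then the set lies in $\Ell(P)+\Ell((I-P)B)$. So by \eqref{eq:sum} there are operators $M_N\succeq0$ with bounded traces and
\[
(P_Nu(z)\cdot w)^2\le w^\top M_Nw\qquad\text{for all }z,w .
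\]
A subsequence converges in the weak operator topology to some $M\succeq0$. Fatou's lemma gives $\tr M<\infty$, and $(u(z)\cdot w)^2\le w^\top Mw$ for all $z,w$. The functional $M^{1/2}w\mapsto u(z)\cdot w$ thus has norm at most $1$, so $u(z)\in\Ell(M^{1/2})$ by the Riesz representation theorem. This is a contradiction, since $M^{1/2}$ is Hilbert--Schmidt.

Now fix $h>0$ and put $m'=\lceil2m\rceil$. Choose $k\ge e^{h^2}$, and then $N$ with $m'\tau_k(P_Nu(\Z))^2\ge4h^2$. Lemma \ref{lem:spike} gives a finitely supported $x$ in the range of $P_N$. Since $u(z)\cdot x=P_Nu(z)\cdot x$, it satisfies the hypotheses of lemma \ref{lem:model} on all of $\Z$, with $m'$ in place of $m$.

Take as sample points one maximiser of $z\mapsto|u(z)\cdot x|$ for each atom of $x$. Then $|x|_U=h$ surely, and lemma \ref{lem:model} with $s=0$ gives $\mathcal R(m)\ge ch^2/m'$. As $h$ was arbitrary, $\mathcal R(m)=\infty$.
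\end{proof}

\begin{proof}[Proof of proposition \ref{prop:matern}]
For $0<\alpha<\min\{\nu,1\}$ the sum $\sum_\omega\lambda_\omega\|\omega\|^{2\alpha}$ is finite. So $u$ is $\alpha$-H\"older, and $\beta\lesssim1$.

\emph{A lower bound on $\tau_k$.} The eigenvalues of the matrix $n^{-1}(u_i\cdot u_j)_{ij}$ are the sums of $\lambda_\omega$ over residue classes modulo $N$. Each class has a representative in $(-N/2,N/2]^d$, and the $j$th shortest representative has length $\lesssim j^{1/d}$. So the $j$th singular value of $n^{-1/2}[u_1\cdots u_n]$ is $\gtrsim j^{-1/2-\nu/d}$ for $j\le n$.

If $U\subset F+\Ell(B)$ with $\dim F\le k$, this matrix is the sum of a matrix of rank at most $k$ and a product $BY$ with $\|Y\|_\F\le1$. The nuclear norm of $BY$ is at most $\|B\|_\F$. By the Eckart--Young--Mirsky theorem,
\begin{equation}\label{eq:tau}
\tau_k\gtrsim\sum_{k<j\le n}j^{-1/2-\nu/d}.
\end{equation}

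\emph{The case $\nu\le d/2$.} For $n\ge16$ and $k\le\sqrt n$, \eqref{eq:tau} gives $\tau_k\gtrsim\log n$. For larger $k$ we have $\log k\ge\frac12\log n$. Since also $\rho\ge1$, we get $\rho\gtrsim\log2n$ for all $n$. Proposition \ref{prop:width} gives $\kappa\asymp\log2n$.

\emph{The case $\nu>d/2$.} By \eqref{eq:tau}, every $k$ satisfies at least one of
\[
k\ge n,\qquad (k+1)^{1+2\nu/d}\ge\sqrt m,\qquad m\tau_k^2\gtrsim\sqrt m .
\]
Hence $\rho\gtrsim\log(2\min\{n,m\})$.

For the converse, order the $\lambda_\omega$ decreasingly as $\lambda_{(j)}\asymp j^{-1-2\nu/d}$. In the real Fourier basis, the $j$th coordinate of $u(z)$ has square at most $2\lambda_{(j)}$. Put $L_k=\sum_{j>k}\lambda_{(j)}^{1/2}$. Let $B$ be diagonal, with $B_{jj}^2=2L_k\lambda_{(j)}^{1/2}$ for $j>k$ and $B_{jj}=0$ otherwise. Then $(I-P_k)u(z)\in\Ell(B)$, so
\[
\tau_k\le\sqrt2\,L_k\lesssim k^{1/2-\nu/d}.
\]
Taking $k=\lceil m^{d/(2\nu-d)}\rceil$ gives $\rho\lesssim\log2m$. Proposition \ref{prop:width} now gives $\kappa\asymp\log(2\min\{n,m\})$.
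\end{proof}

\end{document}
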